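# Muchnik's paradox with a real coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muchnik showed that two referees can each produce on-line random bits while the merged sequence is not random. We ask whether this can happen when one of them really tosses a fair coin. We assume that the referees, and a newspaper that supplies side information, add one bit at a time according to a computable schedule.

Without the newspaper the answer is no: with probability 1, either the second referee fails an on-line test or the merged sequence is Martin-Löf random. If all three parties act infinitely often, the answer is yes, and the paradox can be produced with probability 1. The randomness deficiency that can be hidden in this way has the order of the number of rounds "coin, newspaper, second referee".

We also show that every record exhibiting Muchnik's paradox computes the halting problem, and that without the newspaper the on-line van Lambalgen theorem holds for difference randomness.

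## 1 Two referees and a real coin

Alice and Bob referee a long tournament, and each of them is supposed to toss a coin before certain games. We have examined Alice's coin and watched her toss it, so her bits are beyond suspicion. About Bob we know nothing, and we can only inspect the record. The inspection finds no fault: no effective gambler who bets on Bob's bits, knowing everything that happened before each of them, gets rich. May we conclude that the bits of the two referees, taken together, are random?

It is hard to see what could go wrong. Bob's bits are already certified, and the certificate takes into account that he sees Alice's earlier tosses. All we do is add fresh tosses of a fair coin to the list of bits being tested.

The inspection just described is the test of *on-line randomness* introduced by Chernov, Shen, Vereshchagin and Vovk [5]. Their paper discusses a reason for caution, found by An. Muchnik [8]: there is a non-random sequence whose odd bits and even bits are both on-line random. Bauwens [3] showed that the sum of the odd and even on-line complexities can exceed the complexity of the whole string by a linear term. Barmpalias and Liu extended the paradox to other restrictions on betting [1] and found examples of packing dimension at most $\log\sqrt3$ [2]. All these constructions choose the bits of *both* referees. They describe a conspiracy, and our Alice does not take part in one.

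The answer turns out to depend on a third party that is present in the model of [5] but not in Muchnik's example: the newspaper. Its contents are available to the gamblers, but nobody claims that they are random.

If there is no newspaper, the conclusion is correct with probability 1, whatever Bob does. But suppose that the editor of the newspaper is Bob's accomplice and may print one bit between each toss of Alice and the next move of Bob. Then Bob can pass the inspection for *every* sequence of Alice's tosses, while the referees' bits, taken together, have linear on-line deficiency with probability 1.

We prove this for every computable order of moves, with the deficiency measured against the number of rounds (Section 3). Then we prove an upper bound of the same order (Sections 4 and 5). The last two sections explain what the cheaters have to know, and which form of van Lambalgen's theorem survives on-line.

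## 2 On-line deficiency

A *schedule* is a computable infinite sequence of letters $A$, $B$, $E$ (Alice, Bob, the editor). At step $n$ the party named by the $n$th letter writes one bit. The resulting sequence $\omega$ is the *record*, and $\omega|n$ is its prefix of length $n$. Binary strings are regarded as vertices of a tree with root $\Lambda$. Logarithms are binary.

We test three sets of bits: Alice's, Bob's, and those of both referees. Let $S$ stand for $A$, $B$ or $AB$, and call the corresponding steps *$S$-steps*.

**Definition.** A non-negative function $V$ on vertices is an *$S$-supermartingale* if
$$V(x)\ge \tfrac12\big(V(x0)+V(x1)\big)$$
when step $|x|+1$ is an $S$-step, and
$$V(x)\ge\max\big(V(x0),V(x1)\big)$$
for all other $x$.

These are the on-line supermartingales of [5] for a fair coin, with the bits written between $S$-steps serving as side information. (In [5] the capital must stay unchanged at the other steps. This makes no difference, since we can postpone any decrease until the next $S$-step.)

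Among lower semicomputable $S$-supermartingales there is one, $M_S$, that is maximal up to a constant factor. We normalize it by $M_S(\Lambda)=1$.

**Definition.** The *deficiency* $d_S(x)$ is the maximum of $\log M_S(y)$ over all prefixes $y$ of $x$. We put $d_S(\omega)=\sup_n d_S(\omega|n)$. The $S$-bits of $\omega$ are *on-line random* if $d_S(\omega)<\infty$.

By [5, Theorem 7] this is on-line Martin-Löf randomness. If the schedule contains no $E$, then $d_{AB}(\omega)<\infty$ means that $\omega$ is Martin-Löf random in the usual sense. Call a record *paradoxical* if $d_A(\omega)$ and $d_B(\omega)$ are finite and $d_{AB}(\omega)$ is infinite.

Suppose that the $S$-bits come from a fair coin and that a *strategy* determines every other bit as a function of the preceding ones. The *upper probability* $\overline P_S(Z)$ of a Borel set $Z$ of records is the supremum of its probabilities over all strategies. We write $\overline P_S(Z\mid x)$ if the play starts at vertex $x$. Randomized strategies are mixtures of deterministic ones and give nothing more. In particular, $\overline P_{AB}\le\overline P_A$ and $\overline P_{AB}\le\overline P_B$.

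A *cone* is the set of all records with a given prefix, called its root. We use the following standard facts.

- Upper probability is countably subadditive.
- For a finite union of cones $Z$, the value $\overline P_S(Z\mid x)$ is computed by backward induction, with averages at $S$-steps and maxima at the other steps. The same computation finds an optimal strategy [5, Theorem 1].
- Hence, for an effectively open set $Z$ (an enumerable union of cones), $x\mapsto\overline P_S(Z\mid x)$ is a lower semicomputable $S$-supermartingale, uniformly in $Z$. It equals 1 on all sufficiently long prefixes of any $\omega\in Z$.
- (Ville's inequality.) Starting from $x$, an $S$-supermartingale $V$ reaches the value $t>0$ with upper probability at most $V(x)/t$.

The last fact shows that, if Alice tosses a fair coin, her bits are on-line random with probability 1 against any strategy. This remains true relative to any fixed oracle.

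**Definition.** The first *round* is the shortest initial segment of the schedule that contains the letters $A,E,B$ in this order, not necessarily adjacent. The second round is obtained in the same way from the rest of the schedule, and so on. Let $r(n)$ be the number of rounds completed during the first $n$ steps.

For example, if a one-bit newspaper appears before every toss and the referees alternate, the schedule is $EAEB\,EAEB\ldots$ and $r(n)=\lfloor n/4\rfloor$. The function $r$ is unbounded if and only if each of the three letters occurs infinitely often.

## 3 Muchnik's paradox with a real coin

**Theorem 1.** *For every schedule, Bob and the editor have a strategy, computable with an oracle for the halting problem, such that:*

(a) *$d_B(\omega)=0$ whatever bits Alice writes;*

(b) *if Alice tosses a fair coin, then with probability 1*
$$d_{AB}(\omega|n)\ge r(n)/28-O(1),$$
*where the constant may depend on $\omega$ but not on $n$.*

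Call a vertex $x$ *bad* if $d_B(x)>0$, and *good* otherwise. The bad vertices are enumerable, and all extensions of a bad vertex are bad. The root is good. A good vertex has at least one good son, and if the next step is not Bob's, both sons are good. Nothing else about $M_B$ will be used.

Let us first look at a round $AEB$ that starts at a good vertex. Its leaves are triples of bits $(c,e,b)$. We want to enumerate weights on the leaves, which will be the payoffs of a test for the two referees. The cost of the weights is found by averaging over $c$ and $b$ and maximizing over $e$.

We begin by giving weight 1 to $(0,0,0)$ and $(1,0,0)$, at cost $1/2$. If both leaves are good, the editor and Bob simply write zeros.

Suppose instead that $(c^*,0,0)$ turns out to be bad. Then $(c^*,0,1)$ is good, and we give it weight $4/3$. For the other value of $c$ we give weight $3/4$ to both leaves $(c,1,0)$ and $(c,1,1)$, one of which is good. Here the editor is useful: the weight already spent on $(c,0,0)$ costs nothing, because we take a maximum over $e$. The total cost is
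$$\tfrac12\Big(\tfrac{1+4/3}{2}+\tfrac34\Big)=\tfrac{23}{24}.$$
Depending on Alice's toss, the cheaters now reach a good leaf of weight $4/3$ or $3/4$. So the test pays less than 1 for a payoff whose logarithm has mean zero.

Offering a leaf and changing the offer when the leaf is discredited is the method of [8], and in two-bit form of [3, 2]. The new requirement is to have an answer to both outcomes of Alice's toss at once.

A general round contains additional steps, which need some care. Let $q$ be the first $E$-step of the round that comes after an $A$-step of the round, and let $p$ be the last $A$-step before $q$. From step $p$ on, the round consists of

- the letter $A$;
- $i\ge0$ letters $B$;
- the letter $E$;
- a word in the letters $A$ and $E$, containing $j\ge0$ letters $A$;
- the final letter $B$.

Fix a vertex $v$ of length $p-1$, and call its extensions to the end of the round *leaves*. Given non-negative weights on the leaves, define the *cost* of the vertices between $v$ and the leaves by backward induction, with averages at the referees' steps and maxima at the editor's steps.

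**Lemma 1.** *There is an algorithm that, given $v$, assigns computable weights to some of the leaves, at most once to each leaf (the others have weight 0), so that the cost of $v$ is at most $39/40$.*

*If $v$ is good, Bob and the editor have a strategy from $v$ that always ends in a good leaf whose weight $w$ lies in $[3/4,4/3]$, and the expectation of $\log w$ over Alice's tosses is non-negative. This strategy can be found from $v$ with an oracle for the halting problem.*

**Proof.** We give weights only to leaves in which all the editor's bits after step $q$ are zeros. Write such a leaf as $(c,\rho,e,y,b)$. Here $c$ is Alice's bit at step $p$, the string $\rho\in\{0,1\}^i$ consists of Bob's next bits, $e$ is the editor's bit at step $q$, the string $y\in\{0,1\}^j$ consists of Alice's remaining bits, and $b$ is Bob's last bit. The cost of $v$ equals
$$\operatorname{avg}_{c,\rho}\ \max_e\ \operatorname{avg}_{y,b}\ w(c,\rho,e,y,b).$$
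Put
$$h=\lceil 2^j/2\rceil,\qquad \theta=h2^{-j},\qquad \lambda=(3/4)^\theta .$$
Thus $\theta=1$ and $\lambda=3/4$ if $j=0$, while $\theta=1/2$ and $\lambda=\sqrt3/2$ if $j\ge1$.

*First phase.* Give weight 1 to all leaves $(c,\rho,0,y,0)$, and enumerate the bad ones among them, one at a time. When $(c,\rho,0,y,0)$ appears and the pair $(c,\rho)$ has fewer than $h$ marks, *mark* $y$ for this pair. A pair with $h$ marks is *full*. If the new mark does not make the pair full, give weight $4/3$ to $(c,\rho,0,y,1)$.

The phase ends as soon as there is a bit $c^*$ such that the pairs $(c^*,\rho)$ are full for all $\rho$. This may never happen. If it does, $c^*$ is unique, since marks appear one at a time.

*Second phase.* Each leaf $(c^*,\rho,0,y,1)$ that has no weight yet gets weight $4/3$ if $y$ is marked for $(c^*,\rho)$, and weight 1 otherwise. All leaves $(1-c^*,\rho,1,y,b)$ get weight $\lambda$. Then the algorithm stops.

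Let us estimate the cost. For fixed $c,\rho$ and $e=0$, the weights assigned in the first phase have average at most
$$\tfrac12+\tfrac23(h-1)2^{-j}.$$
This is $1/2$ if $j=0$ and less than $5/6$ if $j\ge1$, so in both cases it is less than $\lambda$. If the first phase never ends, the cost of $v$ is therefore less than $\lambda<39/40$.

If it ends, the maximum over $e$ equals $\lambda$ for $c=1-c^*$. For $c=c^*$ it equals
$$\tfrac12+\tfrac12\big(\tfrac43\theta+1-\theta\big)=1+\theta/6 .$$
So the cost of $v$ is $\frac12(1+\theta/6+\lambda)$. This is either $23/24$ or $\frac12\big(\frac{13}{12}+\frac{\sqrt3}2\big)=0.9746\ldots$, and both numbers are less than $39/40$.

Now let $v$ be good. We describe the strategy. The editor always writes zeros after step $q$. Note that if $vc\rho$ is good, the play stays in good vertices until the last step, since Bob does not move in between. At least one of the two possible leaves is then good.

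Suppose that the first phase never ends. After seeing $c$, Bob writes some $\rho$ such that $(c,\rho)$ never becomes full. The vertex $vc\rho$ is good, since otherwise all $2^j\ge h$ leaves $(c,\rho,0,y,0)$ would be bad and the pair would become full. The editor writes $e=0$. If $(c,\rho,0,y,0)$ is good, Bob goes there and gets weight 1. Otherwise $y$ is eventually marked, and $(c,\rho,0,y,1)$ is a good leaf of weight $4/3$. In both cases $\log w\ge0$.

Suppose that the first phase ends. After seeing $c$, Bob writes any $\rho$ such that $vc\rho$ is good.

- If $c=c^*$, the editor writes $e=0$. For marked $y$ the leaf with $b=0$ is bad, so the leaf with $b=1$ is good, and it has weight $4/3$. For unmarked $y$ both leaves have weight 1, and Bob chooses a good one. The marked strings form a fraction $\theta$ of all $y$, so the conditional expectation of $\log w$ is $\theta\log(4/3)$.
- If $c\ne c^*$, the editor writes $e=1$, and Bob chooses a good leaf. Its weight is $\lambda$, so $\log w=-\theta\log(4/3)$.

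The two cases are equally likely, so the expectation of $\log w$ is 0.

The strategy needs to know whether the first phase ends, whether a given pair becomes full, and whether a given vertex is bad. All these are instances of the halting problem. □

**Proof of Theorem 1.** If $r$ is bounded, (b) is trivial, and for (a) Bob just chooses good sons. So assume that there are infinitely many rounds. They can then be found effectively.

In each round, before step $p$, the editor writes zeros and Bob chooses good sons. From step $p$ on they use the strategy of Lemma 1. All vertices of the play are good, which proves (a).

We define a function $f$ on all vertices, round by round, starting with $f(\Lambda)=1$. Before step $p$ of a round, $f$ does not change. If $v$ has length $p-1$ and $x$ is a proper extension of $v$ within the round, put
$$f(x)=\tfrac{40}{39}\,f(v)\operatorname{cost}(x).$$
Since $\operatorname{cost}(v)\le39/40$, the function $f$ is an $AB$-supermartingale. The costs are lower semicomputable, so $f$ is lower semicomputable too.

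If the play collects weights $w_1,\ldots,w_k$ in the first $k$ rounds, then at the end of the $k$th round
$$\log f=k\log\tfrac{40}{39}+\log w_1+\dots+\log w_k .$$
The terms $\log w_i$ are bounded and have non-negative conditional expectations given the previous rounds. By the strong law of large numbers for bounded martingale differences, their averages have non-negative lower limit with probability 1. It remains to note that $\log(40/39)>1/28$ and that $M_{AB}$ dominates $f$ up to a constant factor. □

**Remarks.** **1.** For unbounded $r$, the record in Theorem 1 is paradoxical with probability 1. No stronger notion of randomness for Alice's bits can prevent this, as long as a fair coin satisfies it with probability 1 against every strategy.

**2.** The editor in this construction reacts to Alice's latest toss. We do not know whether the paradox can occur with positive probability when the entire newspaper is fixed in advance.

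## 4 Splitting of open sets

To obtain bounds in the other direction, we have to divide an event that is unlikely for the two referees together into an event unlikely for Alice and an event unlikely for Bob. If the event is known in advance, this is easy. The next lemma is a finite form of the factorization of computable martingales described in [8] and [5, Section 7].

**Lemma 2.** *Given a rational $\varepsilon>0$ and a finite union of cones $Z$ with $\overline P_{AB}(Z)\le\varepsilon^2$, one can compute finite unions of cones $Z_A,Z_B$ such that $Z=Z_A\cup Z_B$, $\overline P_A(Z_A)\le\varepsilon$ and $\overline P_B(Z_B)\le\varepsilon$.*

**Proof.** Let $g(x)=\overline P_{AB}(Z\mid x)$. Define $V_A$ as follows. It starts at 1. When Alice moves from $x$ to $xb$, it is multiplied by $g(xb)/g(x)$, or by 1 if $g(x)=0$. At other steps it does not change. Define $V_B$ in the same way for Bob's steps. These are a computable $A$-supermartingale and a computable $B$-supermartingale.

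Since $g$ does not increase at the editor's steps, $g(x)\le\varepsilon^2V_A(x)V_B(x)$ for all $x$. If $x$ is the root of one of the cones of $Z$, then $g(x)=1$, so $V_A(x)\ge1/\varepsilon$ or $V_B(x)\ge1/\varepsilon$. Put the cone into $Z_A$ in the first case and into $Z_B$ otherwise, and apply Ville's inequality. □

If $Z$ grows with time, this splitting changes, and the two parts need not be enumerable. The main observation of this section is that, when one of the three parties is absent, *one* part can still be made enumerable.

**Lemma 3.** *Let $x$ be a vertex, and let $I$ be a finite or infinite interval of steps that begins right after $x$ and in which a specified letter does not occur. Let $U$ be an enumerable union of cones whose roots extend $x$ by steps from $I$ only. Suppose that $\overline P_{AB}(U\mid x)\le\varepsilon^2$ for a rational $\varepsilon\in(0,1]$. Then one can enumerate, uniformly in these data, a union of cones $K\subset U$ of the same kind such that*
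$$\overline P_B(K\mid x)\le\varepsilon,\qquad \overline P_A(U\setminus K\mid x)\le\varepsilon .$$

**Proof.** If Bob is absent, then $\overline P_A(U\mid x)=\overline P_{AB}(U\mid x)$, and we take $K=\varnothing$. If Alice is absent, we take $K=U$.

Suppose that the editor is absent. On the sets we consider, $\overline P_{AB}(\cdot\mid x)$ is then the uniform measure $\mu$ conditioned on $x$. We build $K$ greedily.

Let $U_s$ be the union of the first $s$ cones of $U$. At stage $s$ choose a depth $N$, within $I$, such that $U_s$ and the current $K$ are unions of cones with roots of length $N$. Let Alice have $a$ steps and Bob have $b$ steps between $x$ and depth $N$.

As long as $\overline P_A(U_s\setminus K\mid x)>\varepsilon$, do the following. Find a strategy $\sigma$ for Bob that hits $U_s\setminus K$ with probability greater than $\varepsilon$. Let $L$ be the union of those depth-$N$ cones in $U_s\setminus K$ whose roots agree with $\sigma$. Add $L$ to $K$. Each repetition adds at least one cone, so the stage terminates.

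The set $L$ consists of more than $\varepsilon2^a$ cones, so $\mu(L)>\varepsilon2^{-b}$. On the other hand, if Bob's bits come from a coin, then $L$ can be reached only when this coin agrees with $\sigma$ at all his $b$ steps, whatever Alice does. Hence
$$\overline P_B(L\mid x)\le2^{-b}<\mu(L)/\varepsilon .$$
All the sets $L$ added at all stages are disjoint subsets of $U$. Summing over them gives $\overline P_B(K\mid x)\le\mu(U)/\varepsilon\le\varepsilon$.

Finally, the limit set $K$ satisfies $\overline P_A(U_s\setminus K\mid x)\le\varepsilon$ for every $s$. For any fixed strategy, the probability of $U\setminus K$ is the limit of the probabilities of the sets $U_s\setminus K$, so it is also at most $\varepsilon$. □

The summation over the sets $L$ uses the additivity of $\mu$. This is the step that fails when all three parties are present.

## 5 An upper bound for the hidden deficiency

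**Theorem 2.** *For every schedule there is an integer $c$ with the following property. Let Alice toss a fair coin, and let Bob and the editor use an arbitrary strategy, computable or not. Then for every integer $k\ge0$, with probability at least $1-2^{-k}$,*
$$d_{AB}(\omega|n)\le 204\,r(n)+4\,d_B(\omega)+4k+c\qquad\text{for all }n .$$

We cut the schedule into blocks to which Lemma 3 applies. Whatever $M_{AB}$ gains in a block is then detected either by an effective gambler who bets on Bob's bits or by a non-effective one who bets on Alice's bits. Both gamblers have to guess the values of $M_{AB}$ at the ends of the blocks. The guesses cost a small fraction of the gain plus a constant per block.

**Proof.** Block 1 consists of the steps before the first $A$, and may be empty. Block 2 starts with this $A$ and stops just before the next $E$. Block 3 starts with this $E$ and stops just before the next $B$. Block 4 starts with this $B$ and stops just before the next $A$, and so on. There may be a last, infinite block.

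Each block omits a known letter. Block $3s+1$ starts with the last step of the $s$th round, so step $n$ lies in a block whose number is at most $3r(n)+3$.

Write $M$ for $M_{AB}$. For an integer $\Delta$ put
$$t(\Delta)=\max\big(0,\lfloor(\Delta-1)/2\rfloor\big).$$
Note that $t(\Delta)\ge\Delta^+/2-1$, where $\Delta^+=\max(\Delta,0)$.

*Sets for one block.* Let $x$ be a vertex consisting of the blocks before block $i$. Let $\ell,\ell'\ge0$ be integers, and put $t=t(\ell'-\ell)$. We define sets $U=U(i,x,\ell,\ell')$ and $K=K(i,x,\ell,\ell')$.

If $t=0$, both are empty. Otherwise we enumerate into $U$ the cones whose roots $y$ extend $x$ within block $i$ and satisfy $M(y)>2^{\ell'-1}$. We stop the enumeration if the next cone would make $\overline P_{AB}(U\mid x)$ exceed $4^{-t}$. If $M(x)\le2^\ell$, the enumeration is never stopped, because Ville's inequality gives the bound $2^{\ell-\ell'+1}\le4^{-t}$. The set $K$ is provided by Lemma 3 with $\varepsilon=2^{-t}$.

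*Two gamblers.* A *guess* is a sequence $G=(\ell_1,\ldots,\ell_m)$ of non-negative integers, where $m\ge1$ does not exceed the number of blocks. Put $\ell_0=0$, $\Delta_i=\ell_i-\ell_{i-1}$ and $t_i=t(\Delta_i)$. Along a path in the tree, let $x_i$ be the prefix consisting of the first $i$ blocks, with $x_0=\Lambda$. Let $U_i$ and $K_i$ be the sets with parameters $(i,x_{i-1},\ell_{i-1},\ell_i)$.

Define $V_G(y)$ as a product of $m$ factors. The $i$th factor is 1 if $y$ contains no step of block $i$. Otherwise it is
$$\tfrac12\big(1+2^{t_i}\,\overline P_B(K_i\mid y)\big).$$
This factor changes only during block $i$, and $2^{t_i}\overline P_B(K_i\mid x_{i-1})\le1$. So $V_G$ is a $B$-supermartingale with $V_G(\Lambda)=1$. It is lower semicomputable uniformly in $G$.

For an infinite record put
$$W_G(\omega)=\prod_{i=1}^m\tfrac12\big(1+2^{t_i}\,[\omega\in U_i\setminus K_i]\big),$$
where the brackets denote the indicator. The $i$th factor is determined by the first $i$ blocks. By Lemma 3 its conditional expectation, given the previous blocks, is at most 1. So $W_G$ has expectation at most 1 against every strategy.

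Give the guess $G$ the weight
$$\pi(G)=\prod_{i=1}^m2^{-7-|\Delta_i|/16}.$$
Since $\sum_{\Delta\in\mathbb Z}2^{-|\Delta|/16}<64$, the guesses of length $m$ have total weight at most $2^{-m}$. Let
$$V=\sum_G\pi(G)V_G,\qquad W=\sum_G\pi(G)W_G .$$
Then $V$ is a lower semicomputable $B$-supermartingale, so for some integer $c_0$ and all $\omega$
$$\log\sup_nV(\omega|n)\le d_B(\omega)+c_0 .$$
The expectation of $W$ is at most 1, so $W(\omega)\le2^k$ with probability at least $1-2^{-k}$.

*The correct guess.* Fix $\omega$ and a non-empty prefix $y=\omega|n$, and let step $n$ lie in block $m$. Call the least integer $\ell\ge0$ with $M(z)\le2^\ell$ the *level* of a vertex $z$. Consider the guess $G$ made of the levels of $x_1,\ldots,x_{m-1},y$.

For this guess no enumeration is stopped. If $t_i>0$, then $\ell_i>0$, so $M$ exceeds $2^{\ell_i-1}$ at $x_i$ (at $y$, if $i=m$). Hence $\omega\in U_i$.

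If $\omega\in K_i$, the $i$th factor of $V_G$ is at least $2^{t_i}/2$ on all sufficiently long prefixes of $\omega$. If $\omega\in U_i\setminus K_i$, the same bound holds for the $i$th factor of $W_G$. All factors are always at least $1/2$, which also covers the case $t_i=0$. Therefore
$$\sup_{n'}V(\omega|n')\cdot W(\omega)\ \ge\ \pi(G)^2\prod_{i=1}^m 2^{t_i-2}.$$

Let $T=\sum_i\Delta_i^+$. Since $\sum_i\Delta_i=\ell_m\ge0$, we have $T\ge\ell_m\ge\log M(y)$ and $\sum_i|\Delta_i|\le2T$. The logarithm of the right-hand side is thus at least
$$\big(-14m-T/4\big)+\big(T/2-3m\big)=T/4-17m .$$
When $W(\omega)\le2^k$, we get
$$\log M(y)\le T\le4\big(d_B(\omega)+c_0+k\big)+68m .$$
Here $m\le3r(n)+3$, and $r$ is non-decreasing. Taking the maximum over prefixes gives the theorem with $c=4c_0+204$. □

Theorems 1 and 2 together answer the question of Section 1.

**Corollary 1.** *Let Alice toss a fair coin.*

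(a) *If one of the three letters occurs only finitely often in the schedule, then against every strategy the record is paradoxical with probability 0.*

(b) *If all three occur infinitely often, some strategy makes the record paradoxical with probability 1, with $d_{AB}(\omega|n)=\Theta(r(n))$. Against every strategy, almost every paradoxical record satisfies $d_{AB}(\omega|n)=O(r(n))$.*

**Remark.** Without the editor, part (a) says that almost surely either Bob's bits fail to be on-line random or the whole sequence is Martin-Löf random. In this sense Muchnik's original example needs two cheaters.

## 6 Muchnik's paradox and the halting problem

The strategy of Theorem 1 uses the halting problem. This cannot be avoided, and the reason applies to every instance of the paradox, including the examples of [8] and [2].

**Theorem 3.** *For every schedule, every paradoxical record computes the halting problem.*

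**Proof.** We combine Lemma 2 with the usual argument that compares the times of two enumerations, as in [6].

Let $H\subset\mathbb N$ be the halting set. Let $U_k$ be the effectively open set of records with $d_{AB}>2k$, and let $U_{k,s}$ be the part of it enumerated in $s$ stages. By Ville's inequality, $\overline P_{AB}(U_k)\le4^{-k}$.

When a number $k$ appears in $H$, say at stage $s_k$, apply Lemma 2 to $U_{k,s_k}$. We get sets $A_k$ and $B_k$ with $\overline P_A(A_k)\le2^{-k}$ and $\overline P_B(B_k)\le2^{-k}$. The function
$$x\mapsto\sum_{k\in H}\overline P_A(A_k\mid x)$$
is a lower semicomputable $A$-supermartingale. It is unbounded on every record that belongs to infinitely many $A_k$. The same holds for Bob and the sets $B_k$.

Let $\omega$ be paradoxical. Since $d_A(\omega)$ and $d_B(\omega)$ are finite, $\omega\notin U_{k,s_k}$ for all but finitely many $k\in H$. Since $d_{AB}(\omega)$ is infinite, $\omega$ belongs to every $U_k$. Using $\omega$ as an oracle, we can find a stage $s$ with $\omega\in U_{k,s}$. Apart from finitely many exceptions, $k$ belongs to $H$ if and only if it has appeared by stage $s$. □

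We will need the classical theorem of de Leeuw, Moore, Shannon and Shapiro [7] in relativized form: if a set is computable from an oracle $Y$ together with a sequence of fair coin tosses with positive probability, then it is computable from $Y$.

**Corollary 2.** *Suppose that all three letters occur infinitely often and that Alice tosses a fair coin. A strategy that makes the record paradoxical with positive probability can be computed from an oracle $Y$ if and only if $Y$ computes the halting problem.*

**Proof.** One direction is Theorem 1. For the other, note that the record is computable from $Y$ and Alice's tosses, and apply Theorem 3 and the theorem just quoted. □

## 7 On-line van Lambalgen theorem

In [5] Muchnik's example is presented as the failure of an on-line version of van Lambalgen's theorem. Theorem 3 suggests how to repair that statement, since there is a randomness notion that excludes exactly the random sequences computing the halting problem.

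A *difference test* consists of an effectively closed set $F$ and uniformly effectively open sets $U_k$ such that $U_k\cap F$ has uniform measure at most $2^{-k}$. A sequence is *difference random* if it does not belong to $F\cap\bigcap_kU_k$ for any such test. Franklin and Ng [6] proved that a sequence is difference random if and only if it is Martin-Löf random and does not compute the halting problem. (For this form of the tests see [4].) The definition extends directly to the on-line setting.

**Definition.** The $S$-bits of $\omega$ are *on-line difference random* if there are no effectively closed set $F$ and uniformly effectively open sets $U_k$ such that $\overline P_S(U_k\cap F)\le2^{-k}$ and $\omega\in U_k\cap F$ for all $k$.

This implies on-line randomness: let $F$ be the whole space and $U_k=\{d_S>k\}$.

The new notion turns Theorem 2 into a statement about individual records.

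**Theorem 4.** *For any schedule, if Alice's bits in $\omega$ are on-line difference random and Bob's bits are on-line random, then*
$$d_{AB}(\omega|n)\le204\,r(n)+O(1).$$
*In particular, if the schedule contains no $E$, then $\omega$ is Martin-Löf random.*

**Proof.** Take an integer $D\ge d_B(\omega)$. The set $F=\{\alpha: d_B(\alpha)\le D\}$ is effectively closed and contains $\omega$. The sets
$$U_k=\{\alpha:\ d_{AB}(\alpha|n)>204\,r(n)+4D+4k+c\ \text{ for some }n\}$$
are uniformly effectively open. By Theorem 2, $\overline P_A(U_k\cap F)\le2^{-k}$. Hence $\omega\notin U_k$ for some $k$. □

If the stronger condition is imposed on both referees, we get an equivalence.

**Theorem 5** (van Lambalgen's theorem for difference randomness, on-line version). *Suppose that the schedule contains no $E$. A record is difference random if and only if both Alice's bits and Bob's bits in it are on-line difference random.*

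**Proof.** In this case $\overline P_{AB}$ is the uniform measure $\mu$. Since $\mu\le\overline P_A$ and $\mu\le\overline P_B$, an on-line difference test for either referee is an ordinary difference test. This proves the "only if" part.

Conversely, let the bits of both referees in $\omega$ be on-line difference random. It is enough to show that $\omega$ does not compute the halting set $H$. Then $\omega$ is Martin-Löf random by Theorem 3, and difference random by the theorem of Franklin and Ng.

Suppose that an oracle machine $\Phi$ computes $H$ from $\omega$. We first build an on-line test that captures $\omega$ and uses $H$ as an oracle. Then we remove the oracle.

Let $G_j$ be the open set of all $\alpha$ such that $\Phi^\alpha$ correctly computes the first $j$ bits of $H$. These sets decrease and contain $\omega$. Their measures tend to 0 by [7], since $H$ is not computable.

With oracle $H$ we can enumerate $G_j$ and compute its measure to any precision. So, given $k$, we can find $j$ with $\mu(G_j)\le4^{-k}$. We can then cut the enumeration of $G_j$ into finite unions of cones $C_{k,0},C_{k,1},\ldots$ with $\mu(C_{k,i})\le4^{-k-i}$: the piece $C_{k,i}$ ends at a stage after which less than $4^{-k-i-1}$ of the measure remains to be enumerated.

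Split each $C_{k,i}$ by Lemma 2, and let $A_k$ and $B_k$ be the unions over $i$ of the two kinds of parts. Then $\overline P_A(A_k)\le2^{1-k}$, $\overline P_B(B_k)\le2^{1-k}$ and $\omega\in A_k\cup B_k$. By symmetry we may assume that $\omega\in A_k$ for infinitely many $k$. The sets
$$Z_k=\bigcup_{k'\ge k+2}A_{k'}$$
are uniformly effectively open relative to $H$, contain $\omega$, and satisfy $\overline P_A(Z_k)\le2^{-k}$.

Let $F$ be the set of all $\alpha$ such that $\Phi^\alpha$ does not give the answer "no" for any element of $H$. This set is effectively closed and contains $\omega$.

For each $\alpha$, simulate the enumeration of $Z_k$, answering a query "$u\in H$?" as follows. Run $\Phi^\alpha(u)$. If it says "no", answer "no". If it says "yes", wait until $u$ appears in $H$, and then answer "yes". Let $U_k$ be the set of all $\alpha$ that belong to a cone produced by their own simulation. These sets are uniformly effectively open, with no oracle.

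For $\alpha\in F$ all the answers given are correct, so $U_k\cap F\subset Z_k$ and $\overline P_A(U_k\cap F)\le2^{-k}$. For $\alpha=\omega$ every query is answered, so $\omega\in U_k\cap F$ for all $k$. Thus Alice's bits in $\omega$ are not on-line difference random, a contradiction. □
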